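\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newtheorem{notation}{Notation}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\CY}{\mathcal Y}
\newcommand{\CG}{\mathcal G}
\newcommand{\CN}{\mathcal N}
\newcommand{\CS}{\mathcal S}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{Multifractal tails of the nonlinear filter with L\'evy noise coupled by a copula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A scalar signal is driven by heavy-tailed L\'evy noise and observed through a sensor $g$ in Brownian and L\'evy noise. Positive jumps of the two noises are coupled by a homogeneous L\'evy copula $H$, and the observed jumps have an infinite atomless L\'evy measure. We ask how heavy the upper tail of the filter is.

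Suppose that the initial value has all moments, that the independent and the coupled jumps of the signal have tail exponents $\alpha$ and $\beta$, and that $x-H(x,1)$ vanishes at $0$ with exponent $q$, where $\min\{\alpha,q\beta\}<\infty$. If $g$ grows with exponent $r>0$, we prove that the tail index of the filter at a fixed time is $\min\{\alpha+2r,q(\beta+2r)\}$. As a function of time the index is multifractal: almost surely, for every $d\in[0,1]$, it equals $\min\{\alpha+2rd,q(\beta+2rd)\}$ on a set of Hausdorff dimension $d$. Under regular variation, if $q>1$ and $\alpha+2r\ne q(\beta+2r)$, the normalized probability of exceeding a high threshold has an explicit limit law but no almost sure limit.
\end{abstract}

\maketitle

\section{Introduction}

Stochastic filtering describes a hidden signal $X$ by its conditional law $\pi_t$ given noisy observations $Y$ up to time $t$. If the signal can make large jumps, the tail of this law matters. It gives the probability that a dangerous level has been exceeded, and it decides whether the conditional mean and variance exist.

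Filtering equations for signals and observations with common jumps were derived by Ceci and Colaneri \cite{CC}. Fernando and Hausenblas \cite{FH} described the common jumps by a L\'evy copula, with the aim of estimating the threshold probabilities $\pi_t((a,\infty))$. Later work on correlated jump noise treats existence and regularity of the filtering density \cite{DGG,GG} and robustness \cite{SGH}. For noise of infinite variance, linear filters are studied in \cite{LM,AB}. In discrete time, the scalar Cauchy filter is known to have finite conditional variance \cite{IS}. To our knowledge, the tail index of the filter in continuous time has not been determined, even for independent noises.

In the present paper we determine it in the model of \cite{FH}, for power-like jump tails and a sensor $g$ which is bounded or grows like a power. As in the infinite activity case of \cite{FH}, the copula $H$ has the scaling property. The answer can be guessed as follows. Let $U_0$ and $U_1$ be the tail integrals of the independent and the coupled jumps of the signal. The sensor needs a time $\ell=g(a)^{-2}$ to rule out a jump to the level $a$. The jumps observed during such a short time are small, and the copula says how likely they are to come with a large jump of the signal. This suggests
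\begin{equation}\label{guess}
\pi_t((a,\infty))\approx \ell\,\big[U_0(a)+U_1(a)-H(U_1(a),1/\ell)\big].
\end{equation}
Theorem \ref{spectrum} shows that \eqref{guess} gives the right exponent at every fixed time. It also shows that there are exceptional times, forming a set of dimension $d$, at which the tail index is given by $\ell=g(a)^{-2d}$. Under regular variation and a dominance condition, Theorem \ref{limit} identifies the limit law of the ratio of the two sides of \eqref{guess}.

The exceptional times exist without common jumps as well. If a signal driven by symmetric $\alpha$-stable noise is observed linearly in white noise, its conditional variance is finite at each fixed time, and infinite on a set of times of dimension $1-\alpha/2$. For stable subordinators with a Clayton copula, such times disappear once the dependence exceeds an explicit threshold (Corollary \ref{example}).

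The closest earlier phenomenon is the spiking of the two-state Wonham filter as the observation noise tends to zero \cite{TBB,BCNP}, which \cite{BCNP} attributes to fast points of Brownian motion. Our lower bound uses this mechanism, but the model is fixed, and spikes at different levels $a$ accumulate at the same times. The covering arguments follow those for Brownian fast points \cite{OT} and for the H\"older spectrum of L\'evy processes \cite{J}. We also use the principle of one large jump, see \cite{HL}.

Section 2 sets up the problem and proves Theorem \ref{spectrum}. Section 3 contains the limit law and the examples. Appendix A collects estimates on large jumps of the signal, and Appendix B the facts about the copula.

\begin{notation}
We write $\dim$ for Hausdorff dimension, $\mathcal H^d$ for Hausdorff measure and $|J|$ for Lebesgue measure. Events indexed by $a$ hold \emph{with overwhelming probability} if they fail with probability $O(a^{-p})$ for every $p$. A \emph{dyadic} $a$ is a number $2^n$, $n\in\mathbb N$. The arrival times of a unit rate Poisson process are $\Gamma_1<\Gamma_2<\cdots$.
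\end{notation}

\section{Problem setting and the tail index of the filter}

Let $L_0$ be a real L\'evy process and $W$ a Brownian motion. Let $(L_1,L_2)$ be a L\'evy process with nonnegative jumps, no Gaussian part and L\'evy measure $\nu$. We assume that $X_0$, $L_0$, $(L_1,L_2)$ and $W$ are independent. The signal and the observation solve
\begin{equation}\label{model}
\begin{aligned}
dX_t&=b(X_t)\,dt+dL_0(t)+dL_1(t),\\
dY_t&=g(X_t)\,dt+dL_2(t)+dW_t,\qquad Y_0=0,
\end{aligned}
\end{equation}
where $b$ is Lipschitz and $g$ is continuous. Put $L=L_0+L_1$. Let $\nu_i$ be the L\'evy measure of $L_i$ and $U_i(a)=\nu_i((a,\infty))$. The L\'evy copula $H$ (see \cite{KT}) satisfies
\[
\nu\big((z_1,\infty)\times(z_2,\infty)\big)=H(U_1(z_1),U_2(z_2)),\qquad z_1,z_2>0.
\]
It enters our results through the function
\[
\psi(x)=x-H(x,1)\in[0,x].
\]
We make three assumptions. An infinite exponent means decay faster than every power.

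\begin{itemize}
\item[(A1)] $X_0$ has moments of all orders, $\nu_2$ is infinite and has no atoms, and $H(cv,cu)=cH(v,u)$ for $c>0$.
\item[(A2)] $U_0(a)=a^{-\alpha+o(1)}$ and $U_1(a)=a^{-\beta+o(1)}$ as $a\to\infty$, and $\psi(x)=x^{q+o(1)}$ as $x\downarrow0$. Here $\alpha,\beta\in(0,\infty]$, $q\in[1,\infty]$ and $\min\{\alpha,q\beta\}<\infty$.
\item[(A3)] Either $g(x)=x^{r+o(1)}$ as $x\to+\infty$ with $0<r<\infty$, or $g$ is bounded and we put $r=0$.
\end{itemize}

Independence gives $q=1$, the Clayton copula with parameter $\theta$ gives $q=1+\theta$, and complete dependence gives $q=\infty$. The choice $L_1=0$ gives the classical problem with white observation noise, since $L_2$ can be subtracted from $Y$. Models with only exponential tails, such as the tempered example in \cite{FH}, are not covered.

Define
\[
w(a,\ell)=\ell U_0(a)+\psi(\ell U_1(a)),\qquad
G(y)=\min\{\alpha+y,\;q(\beta+y)\},\quad y>-\beta.
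\]
By scaling, $w(a,\ell)$ is the right-hand side of \eqref{guess}. The function $G$ is finite, continuous and strictly increasing. By (A2),
\begin{equation}\label{wG}
w\big(a^{c+o(1)},a^{-y+o(1)}\big)=a^{-cG(y/c)+o(1)},\qquad c\ge1,
\end{equation}
and $cG(y/c)$ is strictly increasing in $c$.

Let $(\CY_t)$ be the augmented filtration of $Y$. We take the weakly c\`adl\`ag version of $\pi_t=\PP(X_t\in\cdot\mid\CY_t)$, which is unique up to indistinguishability (see \cite[Chapter 2]{BC}). Its \emph{tail index} is
\[
\kappa(t)=\sup\Big\{p\ge0:\int_1^\infty x^p\,\pi_t(dx)<\infty\Big\}
=\liminf_{a\to\infty}\frac{-\log\pi_t((a,\infty))}{\log a}.
\]
The lower limit may be taken along dyadic $a$.

\medskip

We next change the measure. Fix a horizon $T$. The process $L_2$ is determined by the jumps of $Y$, so observing $Y$ is the same as observing $L_2$ and $B=Y-L_2$. Introduce the completed $\sigma$-fields
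\[
\CS=\sigma(X_0,L_0,L_1,L_2),\qquad \CN=\sigma(L_2(s):s\le T),\qquad \CG_t=\CN\vee\sigma(B_s:s\le t).
\]
Future increments of $L_2$ are independent of the past, so $\pi_t$ is also the law of $X_t$ given $\CG_t$. Put
\[
V_t=\exp\Big(\int_0^tg(X_s)\,dB_s-\frac12\int_0^tg(X_s)^2ds\Big),\qquad d\QQ=V_T^{-1}d\PP.
\]
Given $\CS$, the drift $g(X)$ is a bounded deterministic function on $[0,T]$. By the Cameron--Martin theorem, $\QQ$ is a probability equivalent to $\PP$, it agrees with $\PP$ on $\CS$, and under it $B$ is a Brownian motion on $[0,T]$ independent of $\CS$.

For an event $E$ put $\Pi_t(E)=\PP(E\mid\CG_t)$. For $E\in\CS$, Bayes' formula reads
\[
\Pi_t(E)=\rho_t(E)/\rho_t(\Omega),\qquad \rho_t(E)=\EE^\QQ[V_t1_E\mid\CG_t]=\EE^\QQ[V_T1_E\mid\CG_t].
\]
All these processes have continuous versions, since $(\CG_t)$ is a $\QQ$-Brownian filtration enlarged by an independent $\sigma$-field. Also $\rho_t(\Omega)>0$ on $[0,T]$. We will compare $\pi_t$ with $\Pi_t$ at rational times. Upper bounds for $\pi_t((a,\infty))$ and lower bounds for $\pi_t([a,\infty))$ then extend to whole intervals $[s,s')$ by weak right continuity.

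It remains to describe the jumps of $L$ given $\CN$. Let $s_i$ be the jump times of $L_2$ and $u_i=U_2(\Delta L_2(s_i))$. By (A1), the points $(s_i,u_i)$ form a Poisson process with Lebesgue intensity on $(0,T]\times(0,\infty)$, and they generate $\CN$. By the marking theorem, given $\CN$ the jumps $\Delta L_1(s_i)$ are independent with laws $K_{u_i}$, for a probability kernel $K$. The other positive jumps of $L$ form an independent Poisson process, whose intensity we write as $ds\,\nu_*(dz)$. Set
\[
m(ds,dz)=ds\,\nu_*(dz)+\sum_i\delta_{s_i}(ds)K_{u_i}(dz),\qquad m(J,a)=m(J\times(a,\infty)).
\]
Let $L^\tau=L-\Delta L_\tau1_{[\tau,T]}$. Independence of the marks and the Mecke formula \cite{LP} give, for measurable $f\ge0$,
\begin{equation}\label{mecke}
\EE\Big[\sum_{\tau:\,\Delta L_\tau>0}f(\tau,\Delta L_\tau,X_0,L^\tau)\,\Big|\,\CN\Big]
=\int_{z>0}\EE[f(\tau,z,X_0,L^\tau)\mid\CN]\,m(d\tau,dz).
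\end{equation}
In particular, the event $D(J,a)$ that $L$ has a jump larger than $a$ during $J$ satisfies $\PP(D(J,a)\mid\CN)\le m(J,a)$.

\begin{thm}\label{spectrum}
Assume {\rm(A1)--(A3)}.
\begin{itemize}
\item[(a)] For each $t>0$, almost surely $\pi_t((a,\infty))=a^{-G(2r)+o(1)}$ as $a\to\infty$.
\item[(b)] Almost surely, $G(0)\le\kappa(t)\le G(2r)$ for all $t>0$. In particular $\kappa\equiv\min\{\alpha,q\beta\}$ if $g$ is bounded.
\item[(c)] Let $r>0$. Almost surely, for all $d\in[0,1]$ and all nonempty open intervals $I\subset(0,\infty)$,
\[
\dim\{t\in I:\kappa(t)=G(2rd)\}=\dim\{t\in I:\kappa(t)\le G(2rd)\}=d.
\]
Moreover, $\{t>0:\kappa(t)=G(0)\}$ contains a dense $G_\delta$ set.
\end{itemize}
\end{thm}

\begin{rem}
For $G(0)\le\gamma\le G(2r)$, the dimension of $\{\kappa=\gamma\}$ in (c) is
\[
\frac1{2r}\max\{\gamma-\alpha,\ \gamma/q-\beta\}.
\]
The smallest value of $\kappa$ is $\min\{\alpha,q\beta\}$, whatever $r$ is. A steeper sensor thus lightens the tail at typical times, but not at the worst times.
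\end{rem}

We prove the two directions separately.

\begin{prop}\label{upper}
Almost surely $\kappa\ge G(0)$ on $(0,T)$. For fixed $t\in(0,T)$, almost surely $\kappa(t)\ge G(2r)$. If $r>0$, then almost surely $\dim\{t\in(0,T):\kappa(t)\le G(2rd)\}\le d$ for all $d\in[0,1]$.
\end{prop}

\begin{proof}
Fix $y\in(-\beta,2r)$ and $0<\gamma<G(y)$. Take $\ell_0$, $\delta$ and $C_a$ from Lemma \ref{cross}, with $p=\gamma+1$. Apply Doob's inequality given $\CN=\CG_0$, then Lemma \ref{mass}(a) with $\ell=a^{-y}$, and then \eqref{wG}. For fixed $c>0$, all large $a$ and every interval $J$, we get
\begin{equation}\label{doob}
\PP\Big(\sup_{t\le T}\Pi_t(D(J,ca))>\tfrac12a^{-\gamma}\Big)
\le\EE\min\{1,2a^\gamma m(J,ca)\}\le2|J|a^y.
\end{equation}
Likewise, if $\PP(F_a)=O(a^{-\gamma-1})$, Doob's inequality and Borel--Cantelli give almost surely
\begin{equation}\label{small}
\sup_{t\le T}\Pi_t(F_a)\le\tfrac12a^{-\gamma}\quad\text{for all large dyadic }a.
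\end{equation}

Let $r>0$. Choose $\ep\in(0,2r)$ with $y<2r-\ep$. Put $h=a^{-2r+\ep}$ and $\underline g=\inf_{x\ge a/2}g(x)$, so that $\underline g^2h=a^{\ep+o(1)}$. With overwhelming probability,
\begin{equation}\label{modulus}
\sup_{h\le t\le T}|W_t-W_{t-h}|<\underline gh/2.
\end{equation}
The same is true for $B$ under $\QQ$. Hence $B$ almost surely satisfies \eqref{modulus} for all large dyadic $a$. Let $F_a$ be the union of $C_a$ and the event that \eqref{modulus} fails for $W$.

Let $t\in I_k=[kh,(k+1)h)\subset[h,T]$ and $J_k=((k-1)h,(k+1)h]$. If $X>a/2$ on $[t-h,t]$, then $B-W$ increases there by at least $\underline gh$. Otherwise Lemma \ref{cross} applies on $\{X_t>a\}$. Therefore
\[
\{X_t>a\}\subset\{B_t-B_{t-h}\ge\underline gh/2\}\cup F_a\cup D(J_k,\delta a).
\]
The first event on the right belongs to $\CG_t$. Call $I_k$ \emph{bad} if $\sup_t\Pi_t(D(J_k,\delta a))>a^{-\gamma}/2$. By \eqref{small}, almost surely for all large dyadic $a$, we have $\pi_t((a,\infty))\le a^{-\gamma}$ on every $I_k$ which is not bad. So each $t\in(0,T)$ with $\kappa(t)<\gamma$ lies in a bad interval for infinitely many dyadic $a$.

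By \eqref{doob}, an interval is bad with probability at most $4ha^y$. This is summable over dyadic $a$, so $\kappa(t)\ge\gamma$ almost surely for fixed $t$. The expected number of bad intervals is at most $4Ta^y$. If $y<0$, there are eventually none, so $\kappa\ge\gamma$ on $(0,T)$. If $y\ge0$ and $d(2r-\ep)>y$, the sum of $h^d$ over all bad intervals of all levels has finite mean, so $\dim\{\kappa<\gamma\}\le d$. Taking rational $y,\gamma,\ep,d$ proves all three claims.

Let $r=0$. Split $[0,T]$ into $k$ closed intervals of length at most $\ell_0$. If $X_0\le2^{-k}a$ and $\sup_{[0,T]}X>a$, consider the first $j$ such that $X$ exceeds $2^{j-k}a$ on the $j$th interval. It starts that interval at or below half this level. By Lemma \ref{cross} and (A1),
\[
\{\sup_{[0,T]}X>a\}\subset F_a\cup D((0,T],2^{-k}\delta a),\qquad \PP(F_a)=O(a^{-\gamma-1}).
\]
Since now $y<0$, \eqref{doob} and \eqref{small} give $\kappa\ge\gamma$ on $(0,T)$. Let $\gamma\uparrow G(0)$.
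\end{proof}

\begin{prop}\label{lower}
{\rm(a)} Let $\gamma>G(2r)$ and $t_0>0$. Almost surely, for all large dyadic $a$, we have $\pi_t((a,\infty))\ge a^{-\gamma}$ on $[t_0,T-t_0]$.

{\rm(b)} Let $r>0$, $0<d<1$ and $\gamma>G(2rd)$. There is $y_0>0$ such that, with $h=a^{-y_0}$, the following holds almost surely for all large dyadic $a$. Every interval of length $h^d$ in $[0,T]$ contains a closed interval of length $h$ on which $\pi_t((a,\infty))\ge a^{-\gamma}$.
\end{prop}

\begin{proof}
We work under $\QQ$. Fix an integer $R\ge1$ and a small $\ep>0$, and put
\[
A=a^{1+\ep},\qquad y_0=2r(1+\ep)+\ep,\qquad h=a^{-y_0},\qquad \bar g=1+\sup_{[-3R,2A]}|g|.
\]
Then $\bar g^2h\le a^{-\ep+o(1)}$. We use time intervals $[s,s']$, called \emph{slots}, whose common length is at least $2h$ and tends to $0$. For a slot put
\[
S_s=(s,s+h]\times(4a,A],\qquad m_s=m(S_s),
\]
and let $E(S_s)$ be the event of Lemma \ref{onejump}. For large $a$, on this event $X\in[-3R,2A]$ throughout the slot and $X\ge2a$ on $[s+h,s']$. Lemmas \ref{onejump} and \ref{exponential} give
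\begin{equation}\label{slot}
\pi_t((a,\infty))\ge\pi_t([2a,\infty))\ge\frac{\rho_t(E(S_s))}{\rho_t(\Omega)}\ge c_R\,m_sZ^s_t,\qquad s+h\le t<s',
\end{equation}
where
\[
c_R=\chi_R\frac{\inf_{v\le T}\rho_v(\Omega_R)}{\sup_{v\le T}\rho_v(\Omega)},\qquad
Z_t^s=\exp\Big(\int_s^t\eta_v\,dB_v-\frac12\int_s^t\eta_v^2\,dv\Big).
\]
Here $\eta$ is $(\CG_v)$-predictable, $|\eta|\le\bar g$, and $\eta\ge\underline g:=\inf_{x\ge2a}g(x)$ on $[s+h,s']$. By \eqref{omegaR}, almost surely $c_R>0$ for some $R$. So we may fix $R$ and prove the assertions on $\{c_R>0\}$.

The exponential martingale inequality shows that, from any stopping time, $Z^s$ loses half its value within time $2h$ with conditional probability at most
\begin{equation}\label{stay}
\exp\big(-1/(16\bar g^2h)\big).
\end{equation}

(a) Choose $\ep$ with $G(y_0)+\ep<\gamma$, and use the slots $[jh,(j+2)h]\subset[0,T]$. Their number is polynomial in $a$. By Lemma \ref{mass}(c) and \eqref{stay}, with overwhelming probability all of them have $m_s\ge a^{-G(y_0)-\ep}$ and $Z^s\ge1/2$. Now apply \eqref{slot} and Borel--Cantelli.

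(b) Choose $y\in(2rd,2r)$ with $G(y)<\gamma$. Put $y_1=y+2(r+1)\ep$, and take $\ep$ so small that
\[
dy_0<y<2r-\ep,\qquad G(y_1)+\ep<\gamma.
\]
Let $h'=a^{-2r+\ep}$, so that $h=o(h')$ and $\underline g^2h'=a^{\ep+o(1)}$. Use consecutive slots of length $3h'$, grouped into \emph{blocks} of $n=\lfloor a^{-y}/(3h')\rfloor$ slots. The intervals $(s,s+h]$ of a block have total length $nh=a^{-y_1+o(1)}$. By Lemma \ref{mass}(c), with overwhelming probability every block satisfies
\[
\sum_sm_s\ge2\lambda,\qquad \lambda=\tfrac12a^{-G(y_1)-\ep}.
\]
We condition on $\CN$ and assume this. Keep only the slots with $m_s\ge\lambda/n$. In each block they have total mass at least $\lambda$. Thus the numbers $x_s=\max\{1,\lambda/m_s\}$ satisfy $x_s\le n$, and $\sum_s1/x_s\ge1$ in each block.

Call a kept slot \emph{successful} if $Z^s\ge x_s/4$ on a closed subinterval of $[s+h,s')$ of length $h$. This event is in $\CG_{s'}$. We claim that its probability given $\CG_s$ is at least $1/(8x_s)$.

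First, $Z^s_{s+h}\ge1/2$ with conditional probability at least $1/2$, by \eqref{stay}. Next, the first passage formula for Brownian motion with drift shows that, for a Brownian motion $\tilde B$ and $x\ge1$,
\[
\PP\Big(\sup_{v\le2\log x}e^{\tilde B_v-v/2}\ge x\Big)\ge\frac1{2x}.
\]
Since $\underline g^2h'\ge2\log n$ for large $a$, the Dambis--Dubins--Schwarz theorem shows that $Z^s$ reaches $x_sZ^s_{s+h}$ during $[s+h,s+h+h']$ with conditional probability at least $1/(2x_s)$. Finally, by \eqref{stay} it stays above half this value for a further time $h$ with conditional probability at least $1/2$. This proves the claim.

Consequently $k$ consecutive blocks contain no successful slot with probability at most $e^{-k/8}$. An interval of length $h^d$ contains at least $a^{y-dy_0}-2$ blocks. So with overwhelming probability every such interval contains a successful slot. In that slot, \eqref{slot} gives $\pi_t((a,\infty))\ge c_R\lambda/4$ on an interval of length $h$. This exceeds $a^{-\gamma}$ for large $a$, and Borel--Cantelli ends the proof.
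\end{proof}

\begin{proof}[Proof of Theorem \ref{spectrum}]
It suffices to work on $(0,T)$. Parts (a) and (b), and the upper bounds in (c), follow from Propositions \ref{upper} and \ref{lower}(a).

Let $r>0$. For $d>0$, the set $\{\kappa<G(2rd)\}$ is a countable union of sets of dimension less than $d$. Hence
\begin{equation}\label{null}
\mathcal H^d\{\kappa<G(2rd)\}=0.
\end{equation}
Together with (b), this settles $d=1$.

For $0<d<1$ we use the mass transference principle \cite{BV}, in the following form. Let $[x_i-r_i,x_i+r_i]\subset[0,T]$ with $r_i\to0$. If almost every point of $[0,T]$ lies in infinitely many of the intervals $[x_i-r_i^d,x_i+r_i^d]$, then $\limsup_i[x_i-r_i,x_i+r_i]$ has infinite $\mathcal H^d$ measure in every open subinterval.

Fix an outcome for which Proposition \ref{lower}(b) holds for all rational parameters, and let $d\in[0,1)$. Choose rationals $d_k\in(d,1)$ and $\gamma_k>G(2rd_k)$ with $\gamma_k\to G(2rd)$. Apply the proposition to $(d_k,\gamma_k)$ at a dyadic level $a_k\ge k$, so large that the corresponding $h_k$ satisfies $h_k^{d_k}\le\min\{1/k,T,(h_k/2)^d\}$. We obtain a finite family of intervals of length $h_k$ on which $\pi_t((a_k,\infty))\ge a_k^{-\gamma_k}$, and whose centres come within $h_k^{d_k}$ of every point of $[0,T]$.

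A point which lies in infinitely many of these intervals has $\kappa(t)\le G(2rd)$. If $d>0$, such points have infinite $\mathcal H^d$ measure in every open interval, by mass transference. By \eqref{null}, so does $\{\kappa=G(2rd)\}$. If $d=0$, they contain a dense $G_\delta$ set by Baire's theorem, and (b) gives $\kappa=G(0)$ there.
\end{proof}

\section{The limit law of threshold probabilities}

We now make \eqref{guess} precise at a fixed time. Let $g$ be regularly varying at $+\infty$ with index $r>0$. We consider two cases, according to which source of large jumps dominates.

\begin{itemize}
\item[(I)] $q(\beta+2r)<\alpha+2r$, $U_1$ is regularly varying at $\infty$, $\psi$ is regularly varying at $0$, and $q>1$.
\item[(II)] $\alpha+2r<q(\beta+2r)$, and $U_0$ is regularly varying at $\infty$.
\end{itemize}

Put $\mu=q\beta$ in case (I) and $\mu=\alpha$ in case (II). For a Brownian motion $\tilde B$ independent of $(\Gamma_k)$, let
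\begin{equation}\label{Phi}
\Phi(\sigma)=\int_1^\infty\mu y^{-\mu-1}\exp\big(y^r\tilde B_\sigma-y^{2r}\sigma/2\big)\,dy.
\end{equation}
We have $\EE\Phi(\sigma)=1$, and $\Phi(\sigma)\le e^{-\sigma/4}$ when $\tilde B_\sigma\le\sigma/4$. So $\int_0^\infty\Phi^c\,d\sigma<\infty$ almost surely for $0<c\le1$.

\begin{thm}\label{limit}
Assume {\rm(A1)}, {\rm(A2)}, regular variation of $g$ with index $r>0$, and {\rm(I)} or {\rm(II)}. Fix $t>0$ and put $\xi_a=\pi_t((a,\infty))/w(a,g(a)^{-2})$. As $a\to\infty$, under every probability $\PP'\ll\PP$, the variable $\xi_a$ converges in law to
\[
\Xi=\begin{cases}
\displaystyle(q-1)\Big(\int_0^\infty\Phi(\sigma)^{1/q}d\sigma\Big)^q\sum_{k\ge1}\Gamma_k^{-q}&\text{in case {\rm(I)}},\\[3mm]
\displaystyle\int_0^\infty\Phi(\sigma)\,d\sigma&\text{in case {\rm(II)}}.
\end{cases}
\]
Almost surely, $\liminf_{a\to\infty}\xi_a=0$ and $\limsup_{a\to\infty}\xi_a=\infty$.
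\end{thm}

\begin{rem}
The series in case (I) is a positive stable variable of index $1/q$. It comes from the small jumps observed just before $t$. In case (II), $\Xi$ is a weighted integral of exponential functionals of the type studied by Dufresne \cite{Du}. These also describe the stationary Shiryaev--Roberts statistic in change detection \cite{PS}.
\end{rem}

\begin{proof}
Take $T>t$. Write $h=g(a)^{-2}$ and $w_a=w(a,h)=a^{-G(2r)+o(1)}$. We use parameters $R>1$ and $M=2^{k_0}$, and put $s=t-Mh$, $J=(s,t]$. A random variable is called \emph{negligible} if it tends to $0$ in probability as first $a\to\infty$ (in the sense of upper limits), then $R\to\infty$, then $M\to\infty$. This notion is the same under $\PP$ and $\QQ$, and it passes to $\PP'$. By Jensen's inequality, for every event $F$,
\begin{equation}\label{jensen}
\EE\min\{1,\Pi_t(F)/w_a\}\le\EE\min\{1,\PP(F\mid\CN)/w_a\}.
\end{equation}

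\emph{Step 1: rescaling.} Put $\tilde B_\sigma=h^{-1/2}(B_t-B_{t-h\sigma})$ and $(\sigma_i,v_i)=((t-s_i)/h,hu_i)$. Under $\QQ$, on the time interval $[0,M)$, these are a Brownian motion and an independent Poisson process with Lebesgue intensity. Let $m^a$ be the image of $m/w_a$ under $(\tau,z)\mapsto((t-\tau)/h,z/a)$. By Lemma \ref{copula},
\[
m^a(d\sigma\times(y,\infty))=\frac{hU_*(ay)}{w_a}\,d\sigma+\sum_i\frac{\phi(hU_1(ay)/v_i)}{w_a}\,\delta_{\sigma_i}(d\sigma).
\]
To find limits in law we may use one Brownian motion and one Poisson process on $[0,\infty)$ for all $a$. Put $\zeta=(q-1)\sum_iv_i^{-q}\delta_{\sigma_i}$ in case (I) and $\zeta(d\sigma)=d\sigma$ in case (II). We claim that for each $y>0$, in total variation on $[0,M)$ and in probability,
\begin{equation}\label{scale}
m^a(\,\cdot\times(y,\infty))\longrightarrow y^{-\mu}\zeta.
\end{equation}

In case (I), $w_a\sim\psi(hU_1(a))$, $U_*=U_0$ and $hU_0(ay)=o(w_a)$. Since $\phi\sim(q-1)\psi$ at $0$, each atom converges to the right limit. By Potter's bounds \cite{BGT}, the atoms with $v_i\ge1$ are at most $Cv_i^{-(1+q)/2}$, which is summable. In case (II), $hU_0(ay)/w_a\to y^{-\alpha}$. The part due to $L_1$ tends to $0$ in probability. Indeed $\psi(KhU_1(ay))=o(w_a)$ for each $K$, and we apply Lemma \ref{mass}(a) with $L_0=0$, $\ell=Kh$ and $K\to\infty$.

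Define
\[
\Lambda(\tau,z)=\exp\Big(g(a)(z/a)^r(B_t-B_\tau)-\tfrac12g(a)^2(z/a)^{2r}(t-\tau)\Big),\qquad
\Xi^a_{M,R}=\frac1{w_a}\int_{J\times(a,Ra]}\Lambda\,dm.
\]
By \eqref{scale}, under $\QQ$ the variable $\Xi^a_{M,R}$ converges in law to
\[
\Xi_{M,R}=\int_{[0,M)}\int_1^R\mu y^{-\mu-1}e^{y^r\tilde B_\sigma-y^{2r}\sigma/2}\,dy\,\zeta(d\sigma).
\]
The same holds under $\PP'$. To see this, let $f$ be the density of $\PP'$ with respect to $\QQ$ on $\CY_t$. As $s\uparrow t$, $\EE^\QQ[f\mid\CY_s]\to f$ in $L^1(\QQ)$, while $\Xi^a_{M,R}$ is $\CY_t$-measurable and $\QQ$-independent of $\CY_s$.

As $R,M\to\infty$, $\Xi_{M,R}$ increases to $\int\Phi\,d\zeta$, which has the law of $\Xi$. In case (I) this holds because, given $\tilde B$, the points $v_i\Phi(\sigma_i)^{-1/q}$ form a Poisson process of rate $\int\Phi^{1/q}d\sigma$. It remains to show that $\xi_a-\Xi^a_{M,R}$ is negligible.

\emph{Step 2: the large jump is recent.} Take $\delta$ and $C_a$ from Lemma \ref{cross}, with $p>G(2r)$. Choose $c>0$ such that $\inf_{x\ge a/2}g(x)\ge2cg(a)$ for large $a$. Let $k_*$ be the least integer with $2^{k_*}\ge\log^2a$. For $k_0\le k\le k_*$ put $t_k=t-2^kh$ and
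\[
D_k=D((t_k,t],\delta a),\qquad F_k=\{W_t-W_{t_k}\le-c2^k\sqrt h\},\qquad
O=\bigcap_k\{B_t-B_{t_k}<c2^k\sqrt h\}.
\]
Then $\PP(F_k)\le\exp(-c^22^{k-1})$. The same Gaussian bound under $\QQ$ shows that $1_{O^c}$ is negligible. On $O$, if $X>a/2$ on $[t_k,t]$ then $F_k$ occurs. Considering the largest such $k$ and using Lemma \ref{cross}, we obtain
\begin{equation}\label{recent}
\big(O\cap\{X_t>a\}\big)\setminus D_{k_0}\subset C_a\cup F_{k_*}\cup\bigcup_{k_0\le k<k_*}(F_k\cap D_{k+1}).
\end{equation}
The first two events on the right have probability $o(w_a)$. Potter's bounds and the strict inequality in (I) or (II) give $w(\delta a,4^kh)\le C^{k+1}w_a$ for $k\le k_*$ and large $a$. Since $W$ is independent of $\CS$, \eqref{jensen} and Lemma \ref{mass}(a) with $\ell=4^kh$ give
\[
\EE\min\{1,\Pi_t(F_k\cap D_{k+1})/w_a\}\le2^{1-k}\big(1+C^{k+1}e^{-c^22^{k-1}}\big)\le C'2^{-k}.
\]
Sum over $k\ge k_0$. As $O\in\CG_t$, \eqref{recent} shows that $\Pi_t(\{X_t>a\}\setminus D_{k_0})/w_a$ is negligible.

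\emph{Step 3: reduction to one jump.} Apply Lemma \ref{onejump} on $[s,t]$, with $E=E(J\times(\delta a,Ra])$ and $E'=E(J\times(a,Ra])$. Then $E\subset D_{k_0}$ and
\[
\PP(D_{k_0}\setminus E\mid\CN)\le m(J,Ra)+(1-\chi_R)m(J,\delta a).
\]
Let $(\tau,z)$ be the time and size of the large jump on $E$. Uniformly on $E$, we have $|X|\le3R$ on $[s,\tau)$ and $X=z(1+o(1))$ on $[\tau,t]$. So $E\cap\{X_t>a\}$ and $E'$ differ only if $L$ has a jump during $J$ with $|z/a-1|\le\ep_a$, for a deterministic $\ep_a\to0$. By \eqref{scale}, \eqref{omegaR}, \eqref{jensen} and Step 2, $\xi_a-\Pi_t(E')/w_a$ is negligible.

\emph{Step 4: the likelihood.} Given $\CS$, on $E'$ both $V_t$ and $V_s\Lambda(\tau,z)$ are densities of Wiener measures with deterministic drifts. By Pinsker's inequality, their $L^1$ distance is at most
\[
\big\|g(X)-g(a)(z/a)^r1_{[\tau,t]}\big\|_{L^2(J)}.
\]
This tends to $0$ uniformly on $E'$, by Step 3, the uniform convergence theorem for $g$, and $|J|=Mg(a)^{-2}$. Replacing $V_t$ by $V_s\Lambda$ in $\rho_t(E')$ therefore makes an error whose absolute value has $\QQ$-mean $o(1)m(J,a)$ given $\CN$. The variables $m(J,a)/w_a$ are tight, so \eqref{factor} yields
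\[
\frac{\Pi_t(E')}{w_a}=\vartheta\,\Xi^a_{M,R}+o_\PP(1),\qquad
\chi_R\frac{\rho_s(\Omega_R)}{\rho_t(\Omega)}\le\vartheta\le\frac{\rho_s(\Omega)}{\rho_t(\Omega)}.
\]
As $a\to\infty$ the two bounds tend to $\chi_R\Pi_t(\Omega_R)$ and $1$. By \eqref{omegaR} and Step 1, $(\vartheta-1)\Xi^a_{M,R}$ is negligible. This proves convergence in law.

\emph{Step 5: oscillation.} Adding $K\min\{\sigma,1\}$ to $\tilde B_\sigma$ changes its law to an equivalent one. After this shift, $\Xi$ tends to $\infty$ as $K\to\infty$ and to $0$ as $K\to-\infty$. Hence $\PP(\Xi>x)>0$ and $\PP(\Xi<x)>0$ for all $x>0$. If $\{\limsup_{n\in\mathbb N}\xi_n<x\}$ had positive probability, convergence in law conditionally on this event would give $\Xi\le x$ almost surely, a contradiction. The lower limit is treated in the same way.
\end{proof}

The next corollary applies the two theorems to stable noise.

\begin{cor}\label{example}
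Let $g(x)=x$, let $b$ be Lipschitz and let $X_0$ be constant. Let $\mathcal V$ be the set of times $t>0$ at which $\pi_t$ has an infinite second moment.

{\rm(a)} Let $L_0=0$, and let $L_1,L_2$ be stable subordinators with $U_i(a)=a^{-\beta}$, $0<\beta<1$. Let $H(v,u)=(v^{-\theta}+u^{-\theta})^{-1/\theta}$, $\theta>0$. Then $\EE X_t=\infty$ for $t>0$, but $\kappa(t)=(1+\theta)(\beta+2)$ almost surely for each $t>0$. With $\mu=(1+\theta)\beta$ and $r=1$ in \eqref{Phi}, we have in law
\[
a^{(1+\theta)(\beta+2)}\pi_t((a,\infty))\longrightarrow
\Big(\int_0^\infty\Phi(\sigma)^{1/(1+\theta)}d\sigma\Big)^{1+\theta}\sum_k\Gamma_k^{-1-\theta}.
\]
If $\theta>2/\beta-1$, then $\mathcal V$ is almost surely empty. If $\theta<2/\beta-1$, it is almost surely dense and
\[
\dim\mathcal V=\frac1{1+\theta}-\frac\beta2.
\]

{\rm(b)} Let $L_1=0$ and let $L_0$ be symmetric $\alpha$-stable, $0<\alpha<2$. For each $t>0$, almost surely $\kappa(t)=\alpha+2$ and $t\notin\mathcal V$. Almost surely $\mathcal V$ is dense and $\dim\mathcal V=1-\alpha/2$.
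\end{cor}

\begin{proof}
(a) We have $\psi(x)=x-x(1+x^\theta)^{-1/\theta}\sim x^{1+\theta}/\theta$. So $G(y)=(1+\theta)(\beta+y)$ and case (I) holds. Let $x(\cdot)$ solve $x'=b(x)$, $x(0)=X_0$. Variation of constants gives $X_t\ge x(t)+e^{-Ct}L_1(t)$. Hence $\EE X_t=\infty$, and every $\pi_t$ has support bounded below. It follows that $\{\kappa<2\}\subset\mathcal V\subset\{\kappa\le2\}$. Now apply Theorems \ref{spectrum} and \ref{limit}.

(b) Here $G(y)=\alpha+y$. The filter does not depend on $L_2$, so we may choose $L_2$ as in (A1). Apply Theorem \ref{spectrum} to $(X,B)$ and to $(-X,-B)$, and use the same inclusions for each tail.
\end{proof}

\appendix

\section{Large jumps of the signal and their likelihood}

\begin{lem}\label{cross}
There is $\ell_0>0$ with the following property. For every $p$ there are $\delta\in(0,1)$ and events $C_a$, $a\ge1$, with $\PP(C_a)=O(a^{-p})$, such that outside $C_a$, for all $0\le s<t\le T$,
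\[
t-s\le\ell_0,\quad X_s\le a/2,\quad X_t>a\quad\Longrightarrow\quad D((s,t],\delta a)\text{ occurs}.
\]
\end{lem}

\begin{proof}
Choose $\ell_0$ so that $\ell_0|b|\le a/4$ on $[a/2,a]$ for all $a\ge1$. Let $\tau=\inf\{v>s:X_v>a\}$ and $\sigma=\sup\{v\in[s,\tau):X_v\le a/2\}$. On $(\sigma,\tau)$ the signal lies in $[a/2,a]$. Taking $v\in[s,\tau)$ close to $\sigma$ with $X_v\le a/2$, we get $L_\tau-L_v>a/5$.

Let $L'$ be $L$ without its jumps of modulus greater than $1$. If $D((s,t],\delta a)$ fails, one of the following happens on $[0,T]$:
\begin{itemize}
\item $\sup|L'|>a/30$;
\item $L$ has more than $\sqrt a/15$ jumps greater than $1$;
\item $L$ has more than $1/(15\delta)$ jumps greater than $\sqrt a$.
\end{itemize}
Let $C_a$ be the union of these events. The first two have probability $O(a^{-p})$, since $\sup|L'|$ and Poisson variables have all moments. For large $a$ the third has probability at most $(T(U_0+U_1)(\sqrt a))^{1/(15\delta)}$. By (A2) this is $O(a^{-p})$ for small $\delta$.
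\end{proof}

For $R\ge1$ put
\[
\Omega_R=\Big\{\sup_{[0,T]}|X|\le R,\ \sup_{[0,T]}|L|\le R/4\Big\},\qquad\chi_R=\PP(\Omega_R\mid\CN).
\]
Doob's inequality and monotonicity in $R$ give
\begin{equation}\label{omegaR}
\chi_R\ge\inf_{t\le T}\Pi_t(\Omega_R)\longrightarrow1\quad\text{almost surely as }R\to\infty.
\end{equation}

\begin{lem}\label{onejump}
Let $[s,s']\subset[0,T]$ be sufficiently short, depending only on $b$. For a Borel set $S\subset(s,s']\times(2R,\infty)$, let $E(S)$ be the event that $|X_s|\le R$ and that, for some $\tau$ and $z=\Delta L_\tau$,
\[
(\tau,z)\in S,\qquad\sup_{s\le v\le s'}|L^\tau_v-L_s|\le R.
\]
On $E(S)$ this $\tau$ is unique, and
\begin{equation}\label{path}
|X_v-z1_{v\ge\tau}|\le3R+C(s'-s)z1_{v\ge\tau},\qquad s\le v\le s'.
\end{equation}
Given $\CN$, the probability that $L$ has a jump in $S$ but $E(S)$ fails is at most $(1-\chi_R)m(S)$. If $t\in[s,T]$ and $\Lambda\ge0$ is a $\CG_t$-measurable random function on $S$, then
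\begin{equation}\label{factor}
\chi_R\,\rho_s(\Omega_R)\int_S\Lambda\,dm\le\EE^\QQ[V_s1_{E(S)}\Lambda(\tau,z)\mid\CG_t]\le\rho_s(\Omega)\int_S\Lambda\,dm.
\end{equation}
\end{lem}

\begin{proof}
On $E(S)$ the path $L^\tau$ has no jump greater than $2R$ in $(s,s']$, so $\tau$ is unique. Gronwall's inequality for $X-z1_{[\tau,T]}$ gives \eqref{path}.

On $\Omega_R$ we have $|X_s|\le R$ and $\sup_v|L_v^\tau-L_s|\le R$ for every $\tau$. The second claim therefore follows from \eqref{mecke}. It also follows that
\[
\chi(\tau):=\PP\Big(\sup_{s\le v\le s'}|L_v^\tau-L_s|\le R\,\Big|\,\CN\Big)\in[\chi_R,1].
\]
Under $\QQ$, given $\CG_t$, the increments of $L$ after $s$ are independent of $(V_s,X_s)$ and have the same law as given $\CN$. By \eqref{mecke}, the middle term of \eqref{factor} equals $\rho_s(\{|X_s|\le R\})\int_S\Lambda\chi\,dm$.
\end{proof}

\begin{lem}\label{exponential}
Let $E\in\CS$, and let $g_-\le g_+$ be bounded deterministic Borel functions with $g_-(v)\le g(X_v)\le g_+(v)$ on $E$ for $v\in[s,s']$. Then there is a $(\CG_v)$-predictable $\eta$ with $g_-\le\eta\le g_+$ and
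\[
\rho_t(E)=\rho_s(E)\exp\Big(\int_s^t\eta_v\,dB_v-\frac12\int_s^t\eta_v^2\,dv\Big),\qquad t\in[s,s'].
\]
\end{lem}

\begin{proof}
The process $V^n_t=1_E\min\{V_s,n\}V_t/V_s$, $t\in[s,s']$, is square integrable under $\QQ$ and solves $dV^n=V^ng(X)\,dB$. Conditioning on $\CG_t$ commutes with this stochastic integral (cf.\ \cite[Lemma 3.21]{BC}). The projected integrands are bounded by a constant times the continuous process $\rho_v(E)$. Letting $n\to\infty$ by dominated convergence for stochastic integrals, we get
\[
\rho_t(E)=\rho_s(E)+\int_s^t\EE^\QQ[V_v1_Eg(X_v)\mid\CG_v]\,dB_v.
\]
Let $\eta_v$ be the integrand divided by $\rho_v(E)$, and $\eta_v=g_+(v)$ where $\rho_v(E)=0$. Solving the linear equation gives the claim.
\end{proof}

\section{L\'evy copulas with the scaling property}

Write $U_*(a)=\nu_*((a,\infty))$. The concavity in the next lemma is familiar for tail dependence functions; we include its short proof.

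\begin{lem}\label{copula}
Under {\rm(A1)} there is a nondecreasing $\phi:[0,\infty)\to[0,1]$ such that, for each $a>0$, $K_u((a,\infty))=\phi(U_1(a)/u)$ for almost every $u$. Moreover,
\begin{equation}\label{wint}
w(a,\ell)=\ell\Big(U_*(a)+\int_{1/\ell}^\infty\phi(U_1(a)/u)\,du\Big).
\end{equation}
If $\psi$ is regularly varying at $0$ with index $q\in(1,\infty)$, then $U_*=U_0$ and $\phi(x)\sim(q-1)\psi(x)$ as $x\downarrow0$.
\end{lem}

\begin{proof}
For $c>1$, the increment of $H$ over $[v,cv]\times[u,cu]$ is nonnegative. By scaling this reads
\[
H(v,u)\ge\frac c{1+c}H(v,u/c)+\frac1{1+c}H(v,cu),
\]
and $u$ is the same convex combination of $u/c$ and $cu$. This forces the continuous function $H(v,\cdot)$ to be concave. Otherwise its difference from some chord would have a negative minimum, and the inequality would fail at the leftmost minimizer for $c$ near $1$.

Let $\phi(x)$ be the right derivative of $H(x,\cdot)$ at $1$. By scaling, the right derivative of $H(v,\cdot)$ at $u$ is $\phi(v/u)$. So $\phi$ is nondecreasing. It takes values in $[0,1]$, since $H(v,\cdot)$ is nondecreasing and $1$-Lipschitz. The definitions of $H$, $K$ and $\nu_*$ give
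\[
\int_0^uK_v((a,\infty))\,dv=H(U_1(a),u),\qquad
U_*(a)=U_0(a)+U_1(a)-\lim_{u\to\infty}H(U_1(a),u).
\]
This proves the formula for $K$ and \eqref{wint}.

If $q>1$, then $1-H(1,u)=u\psi(1/u)\to0$ as $u\to\infty$. Hence $U_*=U_0$ and $u\psi(1/u)=\int_u^\infty\phi(1/v)\,dv$. The monotone density theorem \cite{BGT} gives the last claim.
\end{proof}

\begin{lem}\label{mass}
Assume {\rm(A1)}, and let $J\subset[0,T]$ be a Borel set with $|J|>0$.
\begin{itemize}
\item[(a)] For all $a,\ell,\lambda>0$,
\[
\EE\min\{1,m(J,a)/\lambda\}\le\frac{|J|}{\ell}\Big(1+\frac{w(a,\ell)}\lambda\Big).
\]
\item[(b)] $\PP\big(m(J,a)\ge w(a,|J|/6)\big)\ge5/6$.
\item[(c)] Assume also {\rm(A2)}, and let $|J|=a^{-y+o(1)}$ with $y>0$. For $\ep>0$, with overwhelming probability,
\[
m\big(J\times(4a,a^{1+\ep}]\big)\ge a^{-G(y)-\ep}.
\]
The probability depends on $J$ only through $|J|$.
\end{itemize}
\end{lem}

\begin{proof}
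We have $m(J,a)=|J|U_*(a)+\sum_{s_i\in J}\phi(U_1(a)/u_i)$ almost surely.

(a) A point with $s_i\in J$ and $u_i\le1/\ell$ exists with probability at most $|J|/\ell$. Without such terms the sum has mean $|J|w(a,\ell)/\ell$, including the term $|J|U_*(a)$, by \eqref{wint}.

(b) The ordered $u_i$ with $s_i\in J$ have the law of $(\Gamma_k/|J|)$. By the maximal inequality for the reverse martingale $\Gamma_k/k$, we have $\Gamma_k\le6k$ for all $k$ with probability at least $5/6$. On this event, monotonicity of $\phi$ gives
\[
\sum_{s_i\in J}\phi(U_1(a)/u_i)\ge\frac{|J|}6\int_{6/|J|}^\infty\phi(U_1(a)/u)\,du.
\]
Now use \eqref{wint}.

(c) Split $J$ into $k=\lceil\log^2a\rceil$ sets $J'$ of equal measure $\ell=a^{-y+o(1)}$. By (b), and by (a) with $6\ell$ in place of $\ell$, each of them satisfies
\[
m(J',4a)\ge w(4a,\ell/6),\qquad m(J',a^{1+\ep})<w(a^{1+\ep},6\ell)
\]
with probability at least $1-\frac16-\frac13=\frac12$. By \eqref{wG}, the difference of these two bounds is $a^{-G(y)+o(1)}$. The $k$ events are independent, so all of them fail with probability at most $2^{-k}$.
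\end{proof}

\end{document}
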